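# Necessary and sufficient conditions for strong vector duality via a general scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Grad attached vector duals to a vector optimization problem by means of convex cone-monotone scalarization functions, and obtained strong duality under convexity and continuity hypotheses. We replace these hypotheses by a condition that requires no convexity of the problem. At a solution that is properly efficient for at least one real-valued continuous scalarization function, it is necessary and sufficient for strong duality with respect to all continuous scalarizations for which the solution is properly efficient. Discontinuous scalarizations are treated analogously. Among the cones that admit scalarization functions, we characterize those for which the continuity of these functions is superfluous in the convex theorem. For arbitrary problems with a separable Banach image space, strong duality for the linear scalarization implies strong duality for all continuous ones, outside countably many Lipschitz surfaces of codimension two. This codimension is sharp.

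**Keywords.** vector duality, cone-monotone functions, regularity conditions, contingent cone, generating cones

## 1 Introduction and preliminaries

A family of convex cone-monotone functions determines both a class of properly efficient solutions to a vector optimization problem and, through a perturbation function, vector duals to it. This construction is due to Boţ and Grad [2] and is developed further in [8]. The central statement, [2, Theorem 5], gives strong duality under three hypotheses: the problem is convex, the perturbation function is continuous in the perturbation variable at some point, and the scalarization function is continuous at the corresponding value. For ordering cones with nonempty interior the third hypothesis is removed in [2, Theorem 7].

The underlying formula for the conjugate of a composed function is known in finite dimensions under relative interior conditions [5]. Vielma [15] replaces cone-convexity there by the joint convexity of a scalar perturbation function. Dinh and Long [6] characterize stable strong duality for other vector duals, which have operator multipliers and require an ordering cone with nonempty interior. In scalar optimization one also knows constraint qualifications that are necessary and sufficient for a whole class of objective functions, see Gould and Tolle [7] and, for convex duality, [3].

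In this paper we find conditions of the latter kind for the duals of [2], with the scalarization function in the role of the varying objective. Theorem 1 treats continuous scalarizations and Theorem 2 arbitrary ones. Neither assumes convexity of the problem or anything about the interior of the cone. Their necessity parts assume that the solution is properly efficient for at least one real-valued scalarization function, continuous in the first case. Section 3 determines when the continuity of the scalarization functions can be dropped from the convex theorem. This is possible, for instance, in every Banach lattice.

Section 4 shows that the new condition is rarely more demanding than linear duality. If the image space is a separable Banach space, then outside a set of codimension two, one multiplier that does not vanish on the cone replaces the first two hypotheses of [2, Theorem 5]. It replaces the third as well if the space is finite dimensional or the cone is closed and generating (Theorem 7). For problems with two objectives there are at most countably many exceptional values.

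Let $X$, $Y$ and $V$ be separated locally convex spaces and $K\subseteq V$ a nontrivial pointed convex cone, not necessarily closed. We call $K$ *generating* if $K-K=V$. For $U\subseteq V$ we write $\operatorname{co}U$, $\operatorname{aff}U$, $\operatorname{lin}U$ and $\operatorname{cl}U$ for its convex hull, affine hull, linear hull and closure, and we put
$$U^*=\{v^*\in V^*:\langle v^*,u\rangle\ge0\ \ \forall u\in U\},\qquad (0,\delta]U=\{tu:0<t\le\delta,\ u\in U\}.$$
The *contingent cone* $T(U,\bar v)$ to $U$ at $\bar v\in U$ consists of those $d\in V$ for which $\bar v+(0,\delta](d+W)$ meets $U$ for all $\delta>0$ and all neighborhoods $W$ of $0$. A convex set containing $0$ *absorbs* a point if it contains a positive multiple of that point.

The conjugate and the subdifferential of $s:V\to\mathbb R\cup\{+\infty\}$ are denoted by $s^*$ and $\partial s$. The function $s$ is *$K$-increasing on $U$* if $s(u)\le s(v)$ whenever $u,v\in U$ and $v-u\in K$. It is *strongly $K$-increasing on $U$* if this inequality is strict for $u\ne v$. We attach to $V$ a greatest element $\infty_K$ and write $V^\bullet=V\cup\{\infty_K\}$. Scalarization functions and elements of $K^*$ take the value $+\infty$ at $\infty_K$. Domains and $K$-convexity of $V^\bullet$-valued functions have their usual meaning. A *linear functional* is not assumed to be continuous.

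Besides the Hahn–Banach theorem we use three classical facts (see [17]).

- A convex function that is finite at a point and bounded above near it is continuous and subdifferentiable on the interior of its domain.
- (Moreau–Rockafellar) If a proper convex function $s$ is finite and continuous at a point of a convex set $U$ and attains its minimum over $U$ at $\bar v$, then $\partial s(\bar v)\cap(U-\bar v)^*\ne\emptyset$.
- (Robinson–Ursescu) If a multifunction between Fréchet spaces has a closed convex graph and an absorbing range, then its range is a neighborhood of $0$.

## 2 Strong duality via a general scalarization

Let $F:X\to V^\bullet$ be proper and let $\Phi:X\times Y\to V^\bullet$ satisfy $\Phi(\cdot,0)=F$. The primal problem is
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x),$$
and its *upper image* is $M=F(\operatorname{dom}F)+K$. Note that $M+K=M$.

Denote by $\Sigma$ the set of all convex functions $s:V\to\mathbb R\cup\{+\infty\}$ that are finite and strongly $K$-increasing on $M$. These are the scalarization functions of [2]. Let $\Sigma_c$ consist of those that are continuous at some point of $\operatorname{co}M$. For $\bar v\in M$, let $\Sigma(\bar v)$ consist of those $s\in\Sigma$ that attain their minimum over $M$ at $\bar v$.

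Throughout, $\bar x\in\operatorname{dom}F$ and $\bar v=F(\bar x)$. For $\mathcal S\subseteq\Sigma$, the point $\bar x$ is an *$\mathcal S$-properly efficient solution* to $(PVG)$ if $\mathcal S\cap\Sigma(\bar v)\neq\emptyset$. The two conjugate duals of [2] are
$$(DVG_1^{\mathcal S})\qquad \operatorname*{Max}_{(s,v^*,y^*,v)\in\mathcal B_1^{\mathcal S}}v,$$
where
$$\mathcal B_1^{\mathcal S}=\{(s,v^*,y^*,v)\in\mathcal S\times K^*\times Y^*\times V:\ s(v)\le-s^*(v^*)-(v^*\Phi)^*(0,y^*)\},$$
and
$$(DVG_2^{\mathcal S})\qquad \operatorname*{Max}_{(s,y^*,v)\in\mathcal B_2^{\mathcal S}}v,$$
where
$$\mathcal B_2^{\mathcal S}=\{(s,y^*,v)\in\mathcal S\times Y^*\times V:\ s(v)\le-(s\circ\Phi)^*(0,y^*)\}.$$
A feasible element with value $v$ is *efficient* if no feasible element has its value in $v+(K\setminus\{0\})$.

**Definition 1.** *Strong duality holds at $\bar x$ for $\mathcal S$* if there are $s$, $v^*$ and $y^*$ such that $(s,v^*,y^*,\bar v)$ is an efficient solution to $(DVG_1^{\mathcal S})$ and $(s,y^*,\bar v)$ is an efficient solution to $(DVG_2^{\mathcal S})$. Strong duality at $\bar x$ is *universal for* $\Sigma'\subseteq\Sigma$ if it holds for every $\mathcal S\subseteq\Sigma'$ for which $\bar x$ is $\mathcal S$-properly efficient.

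The first property is the conclusion of [2, Theorem 5]. To study it, let $\Lambda(\bar v)$ be the set of all $v^*\in K^*$ for which there is a $y^*\in Y^*$ with
$$\langle v^*,\Phi(x,y)-\bar v\rangle\ge\langle y^*,y\rangle\qquad\forall (x,y)\in\operatorname{dom}\Phi. \tag{1}$$
This is a convex cone. Taking $y=0$ shows that $\Lambda(\bar v)\subseteq(M-\bar v)^*$. The first lemma records the usual optimality conditions.

**Lemma 1.**

(a) *For $s\in\mathcal S$, the element $(s,y^*,\bar v)$ is an efficient solution to $(DVG_2^{\mathcal S})$ if and only if $s(\Phi(x,y))-s(\bar v)\ge\langle y^*,y\rangle$ for all $(x,y)\in\operatorname{dom}\Phi$.*

(b) *Strong duality holds at $\bar x$ for $\mathcal S$ if and only if $\partial s(\bar v)\cap\Lambda(\bar v)\ne\emptyset$ for some $s\in\mathcal S$. Hence it is universal for $\Sigma'$ if and only if this intersection is nonempty for every $s\in\Sigma'\cap\Sigma(\bar v)$.*

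**Proof.** By the Young–Fenchel inequality, $(s,v^*,y^*,v)\in\mathcal B_1^{\mathcal S}$ implies $(s,y^*,v)\in\mathcal B_2^{\mathcal S}$. The latter implies $s(v)\le s(\Phi(\bar x,0))=s(\bar v)$, so $v\notin\bar v+(K\setminus\{0\})$. Thus, for both duals, every feasible element with value $\bar v$ is efficient. This proves (a).

The inequality defining $(s,v^*,y^*,\bar v)\in\mathcal B_1^{\mathcal S}$ can be written as
$$\big[s(\bar v)+s^*(v^*)-\langle v^*,\bar v\rangle\big]+\big[\langle v^*,\bar v\rangle+(v^*\Phi)^*(0,y^*)\big]\le0 .$$
Both brackets are nonnegative. The first vanishes exactly when $v^*\in\partial s(\bar v)$, and the second exactly when (1) holds. For the last assertion consider singletons $\mathcal S$. $\square$

In the proofs we translate the data so that $\bar v=0$ and $s(0)=0$ whenever this is convenient. The next lemma concerns the monotone hull, a standard device for composed functions (see [15, Section 4]).

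**Lemma 2.** *For $s\in\Sigma$ put $\hat s(v)=\inf_{k\in K}s(v+k)$. Then $\hat s$ is convex and $K$-increasing on $V$, $\hat s\le s$, and $\hat s=s$ on $M$. In particular, $\partial\hat s(\bar v)\subseteq\partial s(\bar v)$. If $s$ is real-valued or $K$ is generating, then $\hat s$ is real-valued.*

**Proof.** Only the last assertion needs an argument. If $K$ is generating and $v\in V$, write $v-\bar v=k_1-k_2$ with $k_1,k_2\in K$. Then $\hat s(v)\le s(\bar v+k_1)<+\infty$. So in both cases $\hat s<+\infty$ on $V$. A convex function with this property that is finite at one point cannot take the value $-\infty$. $\square$

We call a convex function $r:V\to\mathbb R\cup\{+\infty\}$ a *test function* if it is finite and $K$-increasing on $M$ and attains its minimum over $M$ at $\bar v$. Such a function can be made strongly increasing without gaining subgradients at $\bar v$.

**Lemma 3.** *Let $s_0\in\Sigma(\bar v)$ be real-valued and put $q=(\max\{\hat s_0-s_0(\bar v),0\})^2$. Then $q$ is real-valued, convex and $K$-increasing on $V$, it is continuous if $s_0$ is, and*
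$$0\le q(\bar v+tw)\le t^2q(\bar v+w)\qquad\forall w\in V,\ t\in[0,1]. \tag{2}$$
*For every test function $r$ one has $r+q\in\Sigma(\bar v)$ and $\partial(r+q)(\bar v)\subseteq\partial r(\bar v)$.*

**Proof.** The properties of $q$ follow from Lemma 2 and the convexity of $\hat s_0$. For continuity, note that $\hat s_0\le s_0$ is locally bounded above. On $M$ we have $q=(s_0-s_0(\bar v))^2$ and $s_0\ge s_0(\bar v)$. Hence $q$ is strongly $K$-increasing on $M$, and $r+q\in\Sigma(\bar v)$.

If $v^*\in\partial(r+q)(\bar v)$, then for $w\in V$ and $t\in(0,1]$,
$$t\langle v^*,w\rangle\le t\,(r(\bar v+w)-r(\bar v))+t^2q(\bar v+w).$$
Dividing by $t$ and letting $t\downarrow0$ gives $v^*\in\partial r(\bar v)$. $\square$

Convexity of the problem will be replaced by the relation
$$M\cap\big(\bar v+(0,1](u-\bar v+W)\big)\ne\emptyset \tag{3}$$
for $u\in\operatorname{co}M$ and suitable sets $W$. Its failure is detected by a test function.

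**Lemma 4.** *Let $u\in\operatorname{co}M$ and let $W\ni0$ be a convex set that absorbs every point of $M-u$. If (3) fails, there is a test function $r$ with $\partial r(\bar v)\cap\Lambda(\bar v)=\emptyset$. If $W$ is a neighborhood of $0$, then $r$ can be taken real-valued and continuous.*

**Proof.** Let $\bar v=0$. The set $U=(0,1](u+W)$ is convex and disjoint from $M$. Since $M+K=M$, the set $U-K$ is also disjoint from $M$. The set $D=U-K-u$ is convex, contains $W$ and satisfies $D-K=D$. Its gauge
$$\gamma(z)=\inf\{\lambda>0:z\in\lambda D\}$$
is therefore convex, $K$-increasing and finite on $M-u$. It is real-valued and continuous if $W$ is a neighborhood of $0$.

Put $r(v)=\gamma(v-u)-1$. If $r(v)<0$, then $v\in U-K$. Hence $r\ge0$ on $M$. For $t\in(0,1)$ we have $tu-u\in D$, so $\gamma(-u)\le1/(1-t)$. Letting $t\downarrow0$ gives $r(0)=0$, and $r$ is a test function.

Since $r(u)=-1$, every $v^*\in\partial r(0)$ satisfies $\langle v^*,u\rangle\le-1$. On the other hand, the elements of $\Lambda(0)$ are nonnegative on $\operatorname{co}M$. $\square$

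Consider now the regularity condition
$$(RC_1)\quad\left|\ \begin{array}{ll}\text{(i)}&\operatorname{co}M-\bar v\subseteq T(M,\bar v),\\[2pt] \text{(ii)}&(M-\bar v)^*\subseteq\Lambda(\bar v).\end{array}\right.$$
Part (i) is related to the pseudoconvexity of a set at a point introduced by Guignard [9]. It holds whenever $\operatorname{cl}M$ is convex. Part (ii) asks for scalar strong duality only for those linear scalarizations $v^*F$, $v^*\in K^*$, that are minimized by $\bar x$.

**Theorem 1.**

(a) *If $(RC_1)$ is fulfilled, then strong duality at $\bar x$ is universal for $\Sigma_c$.*

(b) *Assume that $\Sigma(\bar v)$ contains a real-valued continuous function. If $(RC_1)$ is not fulfilled, then there is a real-valued continuous $s\in\Sigma(\bar v)$ such that strong duality fails at $\bar x$ for $\{s\}$.*

**Proof.** Let $\bar v=0$.

(a) Take $s\in\Sigma_c\cap\Sigma(0)$ with $s(0)=0$. There are $c\in\operatorname{co}M$, $\beta\in\mathbb R$ and a neighborhood $W$ of $0$ such that $s\le\beta$ on $c+W$.

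Suppose that $s(u)<0$ for some $u\in\operatorname{co}M$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)s(u)+\varepsilon\beta<0$, and put $u'=(1-\varepsilon)u+\varepsilon c\in\operatorname{co}M$. By convexity $s<0$ on $u'+\varepsilon W$, and hence on $(0,1](u'+\varepsilon W)$. By (i) this set meets $M$, on which $s\ge0$. This is a contradiction.

Thus $0$ minimizes $s$ over $\operatorname{co}M$. The Moreau–Rockafellar theorem gives $v^*\in\partial s(0)\cap M^*$, and $v^*\in\Lambda(0)$ by (ii). The assertion follows from Lemma 1(b).

(b) By Lemmas 1 and 3 it suffices to find a real-valued continuous test function $r$ with $\partial r(0)\cap\Lambda(0)=\emptyset$. If (ii) fails, any $r\in M^*\setminus\Lambda(0)$ will do. If (i) fails, there are $u\in\operatorname{co}M$, $\delta\in(0,1]$ and a convex neighborhood $W$ of $0$ with $M\cap(0,\delta](u+W)=\emptyset$. Then Lemma 4 applies to $\delta u\in\operatorname{co}M$ and $\delta W$. $\square$

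**Remark 1.** Suppose that $\Phi$ is $K$-convex and satisfies the condition
$$(RC)\quad\big|\ \ \exists x'\in X\text{ such that }(x',0)\in\operatorname{dom}\Phi\text{ and }\Phi(x',\cdot)\text{ is continuous at }0$$
from [2]. Then $M$ is convex, so (i) holds. For $v^*\in(M-\bar v)^*$, the function $y\mapsto\inf_{x\in X}\langle v^*,\Phi(x,y)-\bar v\rangle$ is convex, vanishes at $0$ and is bounded above near $0$. Any subgradient $y^*$ at $0$ satisfies (1), so (ii) holds. The hypothesis $(RC^{\mathcal S})$ of [2] implies $(RC)$ and $\mathcal S\subseteq\Sigma_c$. Hence Theorem 1(a) contains [2, Theorem 5].

For $K$-convex $\Phi$, any interiority or closedness condition that gives strong duality for the linearly scalarized problems implies $(RC_1)$ in the same way. Example 2 below shows that $(RC_1)$ can hold when $\operatorname{cl}M$ is not convex.

The printed statement of [2, Theorem 5] asks only that $F$ be $K$-convex. We read it with $\Phi$ being $K$-convex, since convexity of $F$ alone is not enough.

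**Example 1.** Let $X=Y=V=\mathbb R$, $K=\mathbb R_+$, $\mathcal S=\{\mathrm{id}\}$ and $\Phi(x,y)=x^2-y^2$. Then $F$ is convex, all the data are continuous and $0$ is $\mathcal S$-properly efficient. Nevertheless $\Phi^*(0,y^*)=+\infty$ for all $y^*$, so both duals are infeasible.

For the whole class $\Sigma$ the appropriate condition is
$$(RC_2)\quad\left|\ \begin{array}{ll}\text{(i)}&\text{(3) holds for all }u\in\operatorname{co}M\text{ and all convex }W\ni0\text{ absorbing every point of }M-u,\\[2pt] \text{(ii)}&\operatorname{aff}M=V,\\[2pt] \text{(iii)}&\text{every linear functional that is nonnegative on }M-\bar v\text{ belongs to }\Lambda(\bar v).\end{array}\right.$$
Part (i) is automatic if $M$ is convex, and part (ii) is automatic if $K$ is generating. We need an algebraic form of the sandwich theorem.

**Lemma 5.** *Let $U\ni0$ be convex, and let $s:V\to\mathbb R\cup\{+\infty\}$ be convex, finite and nonnegative on $U$, with $s(0)=0$. Then there is a linear functional $\ell$ on $V$ with $\ell\le s$ on $\operatorname{lin}U$ and $\ell\ge0$ on $U$.*

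**Proof.** On $\operatorname{lin}U$ define the convex function $p(w)=\inf_{u\in U}s(u+w)$. We have $p(0)=0$ and $p<+\infty$ on $U-U$, which absorbs every point of $\operatorname{lin}U$. Hence $p$ is proper, and its directional derivative at $0$ is a real-valued sublinear minorant of $p$. The Hahn–Banach theorem gives a linear $\ell\le p$ on $\operatorname{lin}U$. Then $\ell\le p\le s$ there, and $\ell(-u)\le p(-u)\le s(0)=0$ for $u\in U$. Extend $\ell$ linearly to $V$. $\square$

**Theorem 2.** *If $(RC_2)$ is fulfilled, then strong duality at $\bar x$ is universal for $\Sigma$. The converse holds if $\Sigma(\bar v)$ contains a real-valued function.*

**Proof.** Let $\bar v=0$. Assume $(RC_2)$ and take $s\in\Sigma(0)$ with $s(0)=0$. Suppose that $s(u)<0$ for some $u\in\operatorname{co}M$. The convex set $W=\{w:s(u+w)<0\}$ contains $0$. It absorbs every point of $M-u$, because $s$ is finite on $M$. Since $s<0$ on $(0,1](u+W)$, this contradicts (i).

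So $s\ge0$ on $\operatorname{co}M$. By Lemma 5 and (ii) there is a linear $\ell\le s$ on $V$ with $\ell\ge0$ on $M$. By (iii), $\ell\in\partial s(0)\cap\Lambda(0)$, and Lemma 1(b) applies.

For the converse, by Lemmas 1 and 3 it suffices to find a test function $r$ with $\partial r(0)\cap\Lambda(0)=\emptyset$ whenever $(RC_2)$ fails. If (i) fails, use Lemma 4. If $\ell$ violates (iii), take $r=\ell$, for which $\partial r(0)\subseteq\{\ell\}$. If (ii) fails, choose $e\notin\operatorname{lin}M$ and a convex set $D$ with $M\subseteq D\subseteq\operatorname{lin}M$, and put
$$r_{D,e}(v)=\begin{cases}-\sqrt t,&\text{if }v\in D+te\text{ with }t\in[0,1],\\ +\infty,&\text{otherwise.}\end{cases} \tag{4}$$
This function is well defined and convex, and it vanishes on $M$. It has no subgradient at $0$, because $t\langle v^*,e\rangle\le-\sqrt t$ is false for small $t>0$. $\square$

For convex problems the second dual can also be characterized on its own.

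**Theorem 3.** *Let $\Phi$ be $K$-convex and assume that $\Sigma(\bar v)$ contains a real-valued function. The following statements are equivalent.*

(a) *For every $\mathcal S\subseteq\Sigma$ for which $\bar x$ is $\mathcal S$-properly efficient, $(DVG_2^{\mathcal S})$ has an efficient solution with value $\bar v$.*

(b) *One has $\Phi(\operatorname{dom}\Phi)\subseteq\operatorname{aff}M$, and for every linear functional $\ell$ that is nonnegative on $M-\bar v$ there is a $y^*\in Y^*$ with $\ell(\Phi(x,y)-\bar v)\ge\langle y^*,y\rangle$ for all $(x,y)\in\operatorname{dom}\Phi$.*

**Proof.** Let $\bar v=0$. Assume (b) and take $s\in\Sigma(0)$ with $s(0)=0$. Apply Lemma 5 to the convex set $M$. For the resulting $\ell$ and the corresponding $y^*$ we get
$$s(\Phi(x,y))\ge\ell(\Phi(x,y))\ge\langle y^*,y\rangle\qquad\forall(x,y)\in\operatorname{dom}\Phi,$$
and Lemma 1(a) gives (a).

Assume (a). Let $r$ be a test function that is $K$-increasing on $V$ and has $r(0)=0$. Let $q$ be as in Lemma 3, and let $y^*$ be given by Lemma 1(a) for $s=r+q$. Take $(x,y)\in\operatorname{dom}\Phi$ and put $w=\Phi(x,y)$. By $K$-convexity, $\Phi((1-t)\bar x+tx,ty)\in tw-K$ for $t\in(0,1]$. Monotonicity and (2) yield
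$$t\langle y^*,y\rangle\le r(tw)+t^2q(w).$$
For $r=\ell$, dividing by $t$ and letting $t\downarrow0$ gives the inequality in (b). If $w\notin\operatorname{lin}M$, the choice $r=r_{\operatorname{lin}M,\,w}$ from (4) gives a contradiction for small $t$. $\square$

**Remark 2.** When $\operatorname{int}K\neq\emptyset$, the paper [2] also considers strictly $K$-increasing scalarization functions and weakly efficient dual solutions. Strong monotonicity enters the arguments above only through Lemmas 1 and 3, whose proofs apply unchanged to that setting. Consequently Theorems 1–3, as well as Theorems 5 and 7 below, hold there too and extend [2, Theorem 7(b)].

## 3 Strong duality via discontinuous scalarizations

Condition $(RC_2)$ involves discontinuous linear functionals. In this section we identify situations in which they play no role, first through the cone and then through the upper image.

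### 3.1 Conditions on the ordering cone

**Definition 2.** The cone $K$ has property $(AC)$ if it is generating and every linear functional that is nonnegative on $K$ is continuous.

It is classical that $(AC)$ holds if $\operatorname{int}K\ne\emptyset$, and also if $V$ is a Fréchet space and $K$ is closed and generating [14, V.5.5]. This covers the positive cone of every Banach lattice.

If $\Sigma\neq\emptyset$ for at least one problem, then, after a translation, $K$ carries a real-valued convex strongly $K$-increasing function. The assumption of the next theorem therefore excludes only cones for which the theory is empty.

**Theorem 4.** *Assume that there is a convex strongly $K$-increasing function $s_0:K\to\mathbb R$. The following statements are equivalent.*

(a) *$K$ has property $(AC)$.*

(b) *For all $X$ and $Y$, every $K$-convex $\Phi$ satisfying $(RC)$ and every $\mathcal S\subseteq\Sigma$, strong duality holds at each $\mathcal S$-properly efficient solution to $(PVG)$.*

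*If (a) fails, there is a counterexample to (b) in which $\Phi$ is linear and continuous and neither dual attains the primal value.*

**Proof.** Assume (a) and let $\Phi$ be as in (b). Then $M$ is convex and $\operatorname{aff}M=V$. A linear functional that is nonnegative on $M-\bar v\supseteq K$ is continuous, so it belongs to $\Lambda(\bar v)$ by Remark 1. Thus $(RC_2)$ holds, and Theorem 2 gives (b).

Now let (a) fail. Take $X=\mathbb R$, $Y=V$ and $\Phi(x,y)=y$. Then $M=K$, $\bar v=0$ and $\Sigma(0)=\Sigma$. By Lemma 1 and its proof, it suffices to find $s\in\Sigma$ with $\partial s(0)=\emptyset$.

If there is an $e\notin K-K$, put $s(k+te)=s_0(k)-\sqrt t$ for $k\in K$ and $t\in[0,1]$, and $s=+\infty$ elsewhere. As for (4), $\partial s(0)=\emptyset$.

Otherwise $K$ is generating and some discontinuous linear functional $\ell$ is nonnegative on $K$. Extend $s_0$ by $+\infty$ outside $K$. By Lemma 2, $\hat s_0\in\Sigma(0)$ is real-valued. Lemma 3 gives $s=\ell+q\in\Sigma$ with $\partial s(0)\subseteq\partial\ell(0)=\emptyset$. $\square$

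**Remark 3.** The gauge scalarizations of [2, Section 3.3] equal $+\infty$ outside a translate of $K$. If $\operatorname{int}K=\emptyset$, as in $L^p[0,1]$ with $1\le p<\infty$, they are continuous at no point of their domain. Hence [2, Theorem 5] does not apply to them, whereas Theorem 4 does whenever $K$ has property $(AC)$.

For the usual cones, $(RC_1)$ is the exact condition for the whole class $\Sigma$, with no convexity of the problem and no auxiliary real-valued function. The continuity argument in the proof is known from [12], see also [1].

**Theorem 5.** *Assume that $\operatorname{int}K\neq\emptyset$, or that $V$ is barrelled and $K$ has property $(AC)$. Let $\bar x$ be $\Sigma$-properly efficient. Then strong duality at $\bar x$ is universal for $\Sigma$ if and only if $(RC_1)$ is fulfilled.*

**Proof.** Let $s\in\Sigma(\bar v)$. By Lemma 2, $\hat s\in\Sigma(\bar v)$ is real-valued. We show that it is continuous.

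If $\operatorname{int}K\ne\emptyset$, this follows from $\hat s\le\hat s(0)$ on $-K$. In the other case, the Hahn–Banach theorem gives at each $v\in V$ a linear functional $\ell$ with $\ell\le\hat s(v+\cdot)-\hat s(v)$. By monotonicity $\ell\ge0$ on $K$, so $\ell$ is continuous. Hence $\hat s$ is lower semicontinuous. The set $\{v:\hat s(\pm v)\le\hat s(0)+1\}$ is then a barrel, and so a neighborhood of $0$. Thus $\hat s$ is continuous.

If $(RC_1)$ holds, Theorem 1(a) gives an element of $\partial\hat s(\bar v)\cap\Lambda(\bar v)\subseteq\partial s(\bar v)\cap\Lambda(\bar v)$. If it does not hold, Theorem 1(b) applies, because $\Sigma(\bar v)$ contains $\hat s$. $\square$

### 3.2 Arbitrary cones in Fréchet spaces

For a cone that is not generating, the upper image or the scalarization function can supply the missing continuity. The following lemma is a variant of the classical series argument for positive functionals (cf. [1, 14]).

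**Lemma 6.** *Let $V$ be a Fréchet space and $A\ni0$ a closed convex set with $\operatorname{lin}A=V$. Every linear functional $\ell$ with $\ell\le1$ on $A$ is continuous.*

**Proof.** Let $(U_n)_{n\ge1}$ be a decreasing base of closed absolutely convex neighborhoods of $0$. Suppose that $\ell$ is unbounded below on every $A\cap U_n$, and choose $a_n\in A\cap U_n$ with $\ell(a_n)\le-n2^n$. The series $a=\sum_n2^{-n}a_n$ converges, and $a-2^{-n}a_n\in A$ for every $n$. Hence $\ell(a)\le1-n$ for all $n$, which is impossible.

So $\ell$ is bounded on some $B=A\cap U_n$. The set $B$ is closed and convex, contains $0$ and spans $V$. Therefore $B-B$ is absorbing. The Robinson–Ursescu theorem, applied to the multifunction $b\mapsto b-B$ with domain $B$, shows that $B-B$ is a neighborhood of $0$. Since $\ell$ is bounded on $B-B$, it is continuous. $\square$

**Theorem 6.** *Let $V$ be a Fréchet space, let $M$ be convex and let $(M-\bar v)^*\subseteq\Lambda(\bar v)$.*

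(a) *If $\operatorname{aff}M=V$, then strong duality at $\bar x$ is universal for the lower semicontinuous members of $\Sigma$. If moreover $M$ is closed, it is universal for $\Sigma$.*

(b) *If $M$ is closed, $\operatorname{aff}M\ne V$ and $\Sigma(\bar v)$ contains a real-valued continuous function, then strong duality fails at $\bar x$ for $\{s\}$ with some lower semicontinuous $s\in\Sigma(\bar v)$.*

**Proof.** Let $\bar v=0$.

(a) For $s\in\Sigma(0)$ with $s(0)=0$, Lemma 5 gives a linear $\ell\le s$ with $\ell\ge0$ on $M$. If $s$ is lower semicontinuous, apply Lemma 6 to $\ell$ and $A=\{v:s(v)\le1\}$. This set absorbs every point of $M$, so it spans $V$. If $M$ is closed, apply Lemma 6 to $-\ell$ and $A=M$. In both cases $\ell$ is continuous, and hence $\ell\in\partial s(0)\cap\Lambda(0)$.

(b) Choose $e\notin\operatorname{lin}M$. The nonempty sublevel sets of $r_{M,e}$ from (4) have the form $M+[a,1]e$ and are closed. Hence the function $s=r_{M,e}+q$ of Lemma 3 is lower semicontinuous, and $\partial s(0)=\emptyset$. $\square$

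When $s$ is lower semicontinuous and $M$ is also closed, part (a) follows from the usual interiority conditions for Fenchel duality (see [4, 17]). Theorem 6 needs only one of these two assumptions.

## 4 Strong duality for classes of nonconvex problems

### 4.1 Problems with a separable Banach image space

In this subsection $V$ is a separable Banach space, while $F$, $\Phi$ and $K$ are arbitrary. A *Lipschitz surface of codimension two* is a set $\{h+\varphi(h):h\in H\}$, where $V=H\oplus P$, the subspace $H$ is closed, $\dim P=2$ and $\varphi:H\to P$ is Lipschitz. In $\mathbb R^k$ a countable union of such surfaces has Hausdorff dimension at most $k-2$, and for $k=2$ it is countable.

Define
$$Z=\{v\in M:\ \ker v^*\not\subseteq T(M,v)\ \text{ for some }v^*\in(M-v)^*\setminus\{0\}\}.$$
This set depends only on $M$, and not on the perturbation or the scalarization. The method of the next proof comes from the classical theory of contingents [13, Chapter IX] and from Zajíček's work on singular points [16]. A related codimension two statement for Lipschitz functions can be found in [10].

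**Lemma 7.** *The set $Z$ can be covered by countably many Lipschitz surfaces of codimension two.*

**Proof.** Let $B$ be the closed unit ball of $V$. For each $v\in Z$ choose $a_v\in(M-v)^*$, vectors $d_v,e_v\in V$ and $\varepsilon_v\in\{1/2,1/3,\dots\}$ such that
$$\|a_v\|=\|d_v\|=1,\qquad\langle a_v,d_v\rangle=0,\qquad\langle a_v,e_v\rangle=1,\qquad\|e_v\|\le2,$$
and
$$M\cap\big(v+(0,\varepsilon_v](d_v+\varepsilon_vB)\big)=\emptyset. \tag{5}$$
Since $V^3$ is separable, $Z$ is a countable union of sets $Z'$ on which $\varepsilon_v=\varepsilon$ is constant and each of $v$, $d_v$, $e_v$ varies by at most $\eta=\varepsilon/10$ in norm.

Fix a nonempty such set $Z'$, and let $d$ and $e$ be the vectors attached to one of its points. They are linearly independent. Put $P=\operatorname{lin}\{d,e\}$ and let $H$ be a closed complement of $P$. For all $v\in Z'$ we have
$$|\langle a_v,d\rangle|\le\eta,\qquad\langle a_v,e\rangle\ge1-\eta\ge\tfrac12 .$$

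Take $v,v'\in Z'$ and write $z=v'-v=\alpha d+\beta e+h$ with $h\in H$. After interchanging the two points if necessary, $\alpha\ge0$. If $\beta\le0$, then
$$0\le\langle a_v,z\rangle\le\eta\alpha-|\beta|/2+\|h\|.$$
If $\beta>0$, then
$$0\ge\langle a_{v'},z\rangle\ge-\eta\alpha+\beta/2-\|h\|.$$
In both cases $|\beta|\le2\eta\alpha+2\|h\|$. Consequently,
$$\|z-\alpha d_v\|\le\eta\alpha+2|\beta|+\|h\|\le5\eta\alpha+5\|h\|.$$

Suppose that $\|h\|<\eta\alpha$. Then $\alpha>0$ and $\|z-\alpha d_v\|\le\varepsilon\alpha$. It follows that $\alpha/2\le\|z\|\le\eta$, so $\alpha\le\varepsilon$. Thus $v'\in v+(0,\varepsilon](d_v+\varepsilon B)$, which contradicts (5).

Therefore $\alpha\le\|h\|/\eta$ and $|\beta|\le4\|h\|$, so that
$$\|\alpha d+\beta e\|\le(8+1/\eta)\|h\|.$$
This means that $Z'$ is the graph of a Lipschitz map from a subset of $H$ into $P$. Extending its two coordinate functions to Lipschitz functions on $H$ completes the proof. $\square$

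**Theorem 7.** *Let $V$ be a separable Banach space and let $\bar v=F(\bar x)$ lie outside $Z$, a set covered by countably many Lipschitz surfaces of codimension two. Assume that (1) holds for one pair $(v_0^*,y_0^*)\in K^*\times Y^*$ such that $v_0^*$ does not vanish identically on $K$. Then $(RC_1)$ is fulfilled and strong duality at $\bar x$ is universal for $\Sigma_c$. If $V$ is finite dimensional or $K$ has property $(AC)$, it is universal for $\Sigma$. In all these cases the dual variables can be taken of the form $(\lambda v_0^*,\lambda y_0^*)$ with $\lambda\ge0$.*

**Proof.** We have $v_0^*\in(M-\bar v)^*\setminus\{0\}$ and $\bar v\notin Z$, so $\ker v_0^*\subseteq T(M,\bar v)$. From $M+K=M$ we get $T(M,\bar v)+K\subseteq T(M,\bar v)$. Since $v_0^*$ is positive at some element of $K$, it follows that
$$T(M,\bar v)\supseteq\{w\in V:\langle v_0^*,w\rangle\ge0\}\supseteq\operatorname{co}M-\bar v. \tag{6}$$
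This is part (i) of $(RC_1)$.

Every $v^*\in(M-\bar v)^*$ is nonnegative on $T(M,\bar v)$, and hence on the half-space in (6). Therefore $v^*=\lambda v_0^*$ with $\lambda\ge0$, and (1) holds with $y^*=\lambda y_0^*$. This proves part (ii) and the statement on the dual variables.

Theorem 1(a) now gives universality for $\Sigma_c$. If $K$ has property $(AC)$, Theorem 5 gives it for $\Sigma$ (there is nothing to prove if $\Sigma(\bar v)=\emptyset$). If $V$ is finite dimensional, (6) implies $\operatorname{aff}M=V$. Then $\operatorname{co}M$ has interior points, and $\Sigma=\Sigma_c$. $\square$

**Remark 4.** By Lemma 1, the pair $(v_0^*,y_0^*)$ exists whenever strong duality holds at $\bar x$ for the linear scalarization, that is, for the family of continuous linear functionals that are positive on $K\setminus\{0\}$.

If $K-K$ is dense in $V$, every nonzero element of $\Lambda(\bar v)$ can serve as $v_0^*$. Outside $Z$ one then has the following alternative. Either strong duality at $\bar x$ is universal for $\Sigma_c$, or $\Lambda(\bar v)=\{0\}$. In the second case it holds only for families containing a function whose minimum over the whole of $V$ is attained at $\bar v$.

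The next example shows that the codimension in Theorem 7 cannot be increased.

**Example 2.** Let $k\ge2$, $X=V=\mathbb R^k$, $Y=\mathbb R$ and $K=\mathbb R^k_+$. Put
$$E=\Big\{v:\sum_{i=1}^kv_i=0,\ v_1\le v_2\Big\},\qquad L=\{v\in E:v_1=v_2\},\qquad p=(1,-1,0,\dots,0)^T.$$
Let $F(x)=x$ on $E\cup\{p\}$, let $F(x)=\infty_K$ elsewhere, and let $\Phi(x,y)=F(x)$. The upper image $M=(E+K)\cup(p+K)$ is closed. It is not convex, since $p/2\notin M$. At every feasible point, (1) holds with $v_0^*=(1,\dots,1)^T$ and $y_0^*=0$.

For $\bar v\in E\setminus L$ we have $\ker v_0^*\subseteq T(M,\bar v)$. By the proof of Theorem 7, strong duality is universal for $\Sigma$ at these points.

Now let $\bar v\in L$. The closed set $p+K$ does not contain $\bar v$, and the closed convex cone $E+K$ is invariant under translations by $L$. Hence $T(M,\bar v)=E+K$, which does not contain $p-\bar v$. By Theorem 1(b), strong duality fails for some real-valued continuous member of $\Sigma(\bar v)$. Thus the conclusion of Theorem 7 fails on the whole subspace $L$, which has dimension $k-2$.

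### 4.2 Constrained vector optimization problems

We return to a general space $V$. Let $\Omega\subseteq X$ be nonempty, $C\subseteq Y$ a convex cone, $f:\Omega\to V$ and $g:\Omega\to Y$. Consider the problem
$$(PVC)\qquad\operatorname*{Min}_{x\in\Omega,\ g(x)\in-C}f(x)$$
with the Lagrange perturbation function, given by $\Phi(x,y)=f(x)$ if $x\in\Omega$ and $g(x)\in y-C$, and by $\Phi(x,y)=\infty_K$ otherwise. Up to the sign of $y^*$, the problem $(DVG_1^{\mathcal S})$ is then the Lagrange vector dual of [2, Section 4.2]. The following statement extends [2, Theorem 14(b)] without assuming convexity of $\Omega$, $f$ or $g$.

**Theorem 8.** *Assume that $G=\operatorname{cl}\big((f,g)(\Omega)+K\times C\big)$ is convex and that $g(x')\in-\operatorname{int}C$ for some $x'\in\Omega$. Then at every feasible point $(RC_1)$ is fulfilled and strong duality is universal for $\Sigma_c$. It is universal for $\Sigma$ if $V$ and $K$ are as in Theorem 5.*

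**Proof.** We first show that $\{v:(v,0)\in G\}=\operatorname{cl}M$. The inclusion "$\supseteq$" is clear. Let $(v,0)\in G$ and $t\in(0,1)$, and put $v_t=(1-t)v+tf(x')$. Then $(v_t,tg(x'))\in G$. For each neighborhood $W$ of $v_t$, the set $W\times(-\operatorname{int}C)$ therefore contains a point $(f(x)+k,g(x)+c)$ with $x\in\Omega$, $k\in K$ and $c\in C$. Such an $x$ is feasible, so $W$ meets $M$. Hence $v_t\in\operatorname{cl}M$, and letting $t\downarrow0$ gives $v\in\operatorname{cl}M$. In particular $\operatorname{cl}M$ is convex, and part (i) of $(RC_1)$ holds.

For $v^*\in(M-\bar v)^*$, the function
$$y\mapsto\inf\{\langle v^*,v-\bar v\rangle:(v,y)\in G\}$$
is convex and, by the first step, vanishes at $0$. It is bounded above on the neighborhood $g(x')+C$ of $0$. Any subgradient $y^*$ at $0$ satisfies (1), which proves part (ii). Now apply Theorems 1 and 5. $\square$

For quadratic problems with one constraint, part (ii) of $(RC_1)$ follows from Slater's condition alone.

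**Theorem 9.** *Let $\Omega=X=\mathbb R^n$, $V=\mathbb R^k$ with $k\ge2$, $K=\mathbb R_+^k$, $Y=\mathbb R$ and $C=\mathbb R_+$. Let $g$ and the components of $f$ be arbitrary polynomials of degree at most two, with $g(x')<0$ for some $x'$.*

(a) *At a $\Sigma$-properly efficient solution $\bar x$ to $(PVC)$, strong duality is universal for $\Sigma$ if and only if $\operatorname{co}M-f(\bar x)\subseteq T(M,f(\bar x))$.*

(b) *This is the case for every minimizer $\bar x$ of a positively weighted sum of the objectives over the feasible set, provided that $f(\bar x)\notin Z$. The set $Z$ has Hausdorff dimension at most $k-2$ and is countable if $k=2$.*

**Proof.** The S-lemma [11] states that, if $g$ takes a negative value and a quadratic function $\psi$ is nonnegative on $\{x:g(x)\le0\}$, then $\psi+\mu g\ge0$ on $\mathbb R^n$ for some $\mu\ge0$. For $v^*\in(M-\bar v)^*$, apply it to $\psi=\langle v^*,f-\bar v\rangle$. Whenever $g(x)\le y$ we get $\psi(x)\ge-\mu y$, which is (1) with $y^*=-\mu$. Thus part (ii) of $(RC_1)$ holds at every feasible point. Statement (a) follows from Theorem 5. Statement (b) follows from Lemma 7 and Theorem 7, with the vector of weights as $v_0^*$. $\square$

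## References

[1] J.M. Borwein (1987): *Automatic continuity and openness of convex relations*, Proceedings of the American Mathematical Society 99(1):49–55.

[2] R.I. Boţ, S.-M. Grad (2011): *Duality for vector optimization problems via a general scalarization*, Optimization 60(10–11):1269–1290.

[3] R.I. Boţ, S.-M. Grad, G. Wanka (2008): *On strong and total Lagrange duality for convex optimization problems*, Journal of Mathematical Analysis and Applications 337(2):1315–1325.

[4] R.I. Boţ, S.-M. Grad, G. Wanka (2009): *Duality in vector optimization*, Springer-Verlag, Berlin-Heidelberg.

[5] J.V. Burke, T. Hoheisel, Q.V. Nguyen (2021): *A study of convex convex-composite functions via infimal convolution with applications*, Mathematics of Operations Research 46(4):1324–1348.

[6] N. Dinh, D.H. Long (2021): *A perturbation approach to vector optimization problems: Lagrange and Fenchel-Lagrange duality*, arXiv:2105.14312.

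[7] F.J. Gould, J.W. Tolle (1971): *A necessary and sufficient qualification for constrained optimization*, SIAM Journal on Applied Mathematics 20(2):164–172.

[8] S.-M. Grad (2015): *Vector optimization and monotone operators via convex duality: recent advances*, Springer, Cham.

[9] M. Guignard (1969): *Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space*, SIAM Journal on Control 7(2):232–241.

[10] A. Nekvinda, L. Zajíček (2002/2003): *Gâteaux differentiability of Lipschitz functions via directional derivatives*, Real Analysis Exchange 28(2):287–320.

[11] I. Pólik, T. Terlaky (2007): *A survey of the S-lemma*, SIAM Review 49(3):371–418.

[12] A. Ruszczyński, A. Shapiro (2006): *Optimization of convex risk functions*, Mathematics of Operations Research 31(3):433–452.

[13] S. Saks (1937): *Theory of the integral*, second edition, Monografie Matematyczne 7, Warszawa-Lwów.

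[14] H.H. Schaefer (1971): *Topological vector spaces*, Springer-Verlag, New York.

[15] J.P. Vielma (2026): *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843.

[16] L. Zajíček (1978): *On the points of multiplicity of monotone operators*, Commentationes Mathematicae Universitatis Carolinae 19(1):179–189.

[17] C. Zălinescu (2002): *Convex analysis in general vector spaces*, World Scientific, River Edge.
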